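# Universal Resolvability Codebooks for the Multiple-Access Channel and Their Implications for Entropic Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resolvability problem for the multiple-access channel (MAC), the transmitters act independently, but their codebooks are chosen as a pair. We ask at what rate one fixed codebook can replace the i.i.d. input of one transmitter, whichever codebook of a given rate, with distinct codewords, the other transmitter uses. For finite memoryless MACs, we give a single-letter formula with an exponentially small approximation error and a strong converse. The optimal codebooks have the structure of a Nisan–Zuckerman generator. Under a uniqueness assumption on the input distribution, we determine exactly when they need a higher rate than a jointly chosen pair. Finally, for every finite memoryless MAC, we find the least randomness rate at which a jammer provides semantic security for all message distributions of a given min-entropy rate. This extends the first-order key rate of entropically secure encryption from modular addition to arbitrary finite channels.

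## I. Introduction

A transmitter that creates artificial noise to protect another user's message needs randomness. Channel resolvability reduces the amount: a random word from a small codebook can have almost the same effect on the output as an i.i.d. input. Frey, Bjelaković and Stańczak [1] showed that on a memoryless MAC with inputs $X,Y$ and output $Z$, a pair of codebooks can replace a pair of i.i.d. inputs if

$$R_1>I(X;Z),\qquad R_2>I(Y;Z),\qquad R_1+R_2>I(X,Y;Z).\tag{1}$$

The sum-rate condition means that the first transmitter can save randomness by relying on that of the second.

This guarantee concerns a particular pair of codebooks. If $Z=X\oplus Y$, two complementary subspaces of $\mathbb F_2^n$ produce an exactly uniform output. If the first subspace is proper and the second codebook is moved into a hyperplane containing it, half of the outputs disappear. A jammer, however, may not know which code its partner uses or which of the partner's messages actually occur.

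In this paper, we therefore fix the first codebook and require it to work with *every* second codebook that has sufficiently many distinct words, even one chosen with full knowledge of the first. The first part of the paper determines the rate needed for this. The second part applies the result to semantic security.

### A. Literature

Channel resolvability goes back to Wyner [2] and to Han and Verdú [3]. The multiple-access case was studied by Steinberg [4] and in [1]. Sultana and Chou [5] constructed codebook pairs by recycling randomness between blocks. These works do not fix one codebook against all choices of the other. Bloch and Kliewer [6] applied resolvability to jamming with limited randomness.

Two cases of our question are understood. First, the heterogeneous soft-covering lemma of Goldfeld, Cuff and Permuter [7] gives a codebook of rate just above $I(X;Z|Y)$ that works for every individual sequence $y^n$ of a given type. Such a codebook works with every partner of that type, but it gains nothing from the partner's randomness. Second, for $Z=X\oplus Y$, the entropically secure ciphers of Russell and Wang [8] and of Dodis and Smith [9] show that rate $\log2-R_2$ suffices against all partners of min-entropy rate $R_2$, and a matching lower bound is given in [9]. These constructions use the algebraic or spectral structure of the encryption map. We know of no earlier characterization for general channels.

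Our codebook and the hybrid argument in its analysis are those of Nisan and Zuckerman [10]. Raz and Reingold [11] introduced the idea that the seed length of such a generator can depend on the entropy of the observer's state instead of the number of states. Our auxiliary random variable is of the Körner–Marton type [12], which Liu and Goldsmith [13] used for a related entropy trade-off on Z-interference channels. We obtain tail bounds by a change of measure, as in Gu and Effros [14] and Tyagi and Watanabe [15].

## II. Overview and Main Contributions

Our contributions are the following.

1. We determine the least rate of a universal resolvability codebook. Section IV contains the direct part and Section V a strong converse.
2. In Section VI, we show that such codebooks preserve the success probability of every attack on a partner of sufficient min-entropy, and we determine the least jamming rate for entropic security.

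All alphabets are finite. For a channel $W(z|x,y)$, let $W^n(P,S)$ be the output distribution of $n$ memoryless uses with independent inputs $X^n\sim P$ and $Y^n\sim S$. We identify a codebook with the distribution of a uniformly chosen entry. It has *rate at most $R$* if it has at most $e^{nR}$ entries.

To allow for composition or cost constraints, fix a nonempty closed convex set $\Gamma$ of distributions on $\mathcal Y$. In the *unconstrained case*, $\Gamma$ contains all distributions. Let $H_\Gamma$ be the largest entropy in $\Gamma$, and let $\Gamma_\eta$ be the set of distributions within variational distance $\eta$ of $\Gamma$.

An *$(R_2,\eta)$-partner* is a distribution $S$ on $\mathcal Y^n$ that satisfies $\max S\le e^{-nR_2}$ and is supported on words with type in $\Gamma_\eta$. Every codebook consisting of at least $e^{nR_2}$ distinct such words is an example. A sequence of $(R_2,\eta_n)$-partners with $\eta_n\to0$ is called *admissible*.

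Given an input distribution $q_X$, we call $R_1$ *universally achievable* if there is one sequence of codebooks $\mathcal C_{1,n}$ of rate at most $R_1$ such that

$$\|W^n(\mathcal C_{1,n},S_n)-W^n(q_X^n,S_n)\|_{\rm TV}\to0$$

for every admissible sequence $(S_n)$.

For a distribution $q$ on $\mathcal X$, define

$$F_q(R_2):=\max\big\{I_q(X;Z|U):\ P_Y\in\Gamma,\ \ I(U;Z)+H(Y|U)\ge R_2\big\}.\tag{2}$$

The maximum is over $P_{UY}$, and the joint distribution is $P_{UY}(u,y)q(x)W(z|x,y)$. It suffices to take $|\mathcal U|\le|\mathcal Y|+1$. The inputs that no partner can distinguish from $q_X$ form the set

$$[q_X]:=\{q:\ W(q,y)=W(q_X,y)\text{ for all }y\in\mathcal Y\}.$$

**Theorem 1.** *For $0\le R_2<H_\Gamma$, the infimum of the universally achievable rates is*

$$F(R_2):=\min_{q\in[q_X]}F_q(R_2).$$

The converse part follows from Theorem 4 in Section V: below this rate, some partner codebook drives the variational distance to $1$. The direct part follows from the next statement, in which the codebook does not depend on the channel.

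**Theorem 2.** *Let $q$ be a distribution on $\mathcal X$ and $0<\delta<R_1$. For large $n$, there are a random codebook of rate at most $R_1$ and a set of "good" realizations, both depending only on $q,R_1,\delta,n$, with the following properties.*

1. *The codebook is good with probability at least $1-\exp(-\exp(n\delta/5))$.*
2. *For every channel $W$, every $\Gamma$ and every $0\le R_2\le H_\Gamma$ with $F_q(R_2)<R_1-\delta$, there are $\eta,\gamma>0$ such that, for large $n$, every good $\mathcal C_1$ and every $(R_2-\eta,\eta)$-partner $S$ satisfy*
$$\|W^n(\mathcal C_1,S)-W^n(q^n,S)\|_{\rm TV}\le e^{-\gamma n}.$$

To compare with (1), let $\Gamma=\{q_Y\}$ and $q_Z=W(q_X,q_Y)$. Call an admissible sequence of codebooks *valid* if $\|W^n(q_X^n,\mathcal C_{2,n})-q_Z^n\|_{\rm TV}\to0$. A valid partner thus produces the desired output together with an ideal first transmitter.

**Corollary 1.** *Suppose that $q_X$ is the only distribution $q$ with $W(q,q_Y)=q_Z$, and let $I(Y;Z)<R_2<H(Y)$. The infimum of the rates at which one sequence $\mathcal C_{1,n}$ approximates $q_Z^n$ together with every valid sequence is*

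$$F(R_2)=I(X;Z)+\max_{P_{U|Y}}\{I(U;X|Z):\ I(U;Y|Z)\le H(Y)-R_2\}.\tag{3}$$

*If $I(X;Y|Z)=0$ or $H(Y|X,Z)=0$, this equals the rate $\max\{I(X;Z),\,I(X,Y;Z)-R_2\}$ given by (1). Otherwise it is strictly larger, for every $R_2$ in the stated interval.*

For the secrecy problem, the second transmitter sends its message $Y^n$ directly, the first transmitter jams, and a wiretapper observes $Z^n$. As in [1], we follow Ahlswede [16] in describing an attack by a partition $\Pi$ of the message set. Define

$$\mathrm{Adv}(\mathcal C_1,R_2):=\max_{S,\Pi}\Big(\max_{f:\mathcal Z^n\to\Pi}\mathbb P\big(Y^n\in f(Z^n)\big)-\max_{g\in\Pi}S(g)\Big),$$

where $S$ ranges over all distributions with $\max S\le e^{-nR_2}$. This is the semantic security advantage of [1], restricted to messages of high min-entropy. If it tends to zero, the codebooks achieve *entropic security* [8], [9]. The definition also covers messages that have been passed through any injective channel encoder.

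Let $\mathcal H$ be the set of *hiding* distributions, that is, those $q$ for which $W(q,y)$ does not depend on $y$.

**Theorem 3.** *For $0\le R_2<\log|\mathcal Y|$, the infimum of the codebook rates that achieve entropic security is*

$$G(R_2):=\max_{P_{UY}:\,H(Y|U)\ge R_2}\ \min_{q\in\mathcal H}\ I_q(X;Z|U),$$

*where $G(R_2)=\infty$ if $\mathcal H$ is empty. Above this rate, the advantage can be made exponentially small.*

Theorem 3 prescribes no output distribution. Example 2 shows that $G(R_2)$ can be strictly smaller than the rate needed to imitate any hiding i.i.d. jammer.

## III. Notation, Definitions and Prerequisites

Information is measured in nats unless stated otherwise, and $h$ is the binary entropy function. We write $\|P-P'\|=\max_D(P(D)-P'(D))$ for the variational distance. A letter in place of a distribution denotes a point mass. "With high probability" means with probability tending to $1$.

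Since $U-Y-Z$ is a Markov chain in (2),

$$I(U;Z)+H(Y|U)=I(Y;Z)+H(Y|U,Z)=H(Y)-I(U;Y|Z).\tag{4}$$

We need a continuity bound that does not depend on the alphabet of the conditioning variable.

**Lemma 1** (Alicki–Fannes–Winter [17]). *If two distributions of $(A,B)$ are at distance at most $\epsilon\le1$, their values of $H(A|B)$ differ by at most $2\epsilon\log|\mathcal A|+(1+\epsilon)h(\epsilon/(1+\epsilon))$.*

The next lemma is a standard form of soft covering; compare [18].

**Lemma 2.** *Let $A\sim P$, and let $B$ be the output of a channel $V$ with input $A$. Let $A_1,\dots,A_N$ be i.i.d. according to $P$. For every output distribution $\rho$ and every real $\tau$,*

$$\mathbb E\Big\|\frac1N\sum_kV(\cdot|A_k)-P_B\Big\|\le\mathbb P\big(V(B|A)>e^\tau\rho(B)\big)+\frac12\sqrt{e^\tau/N}.$$

*Proof.* Split $V$ according to whether $V(b|a)>e^\tau\rho(b)$. The part on which this holds contributes at most the first term. The empirical average of the other part has variance at most $e^\tau\rho(b)P_B(b)/N$ at $b$. Sum the square roots and apply the Cauchy–Schwarz inequality. ∎

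**Lemma 3.** *Let $0\le R_2\le H_\Gamma$.*

1. *The extrema defining $F_q$ and $F$ are attained, and $|\mathcal U|\le|\mathcal Y|+1$ suffices in (2).*
2. *Let $F_q^\omega(R_2)$ be the value of (2) with $\Gamma_\omega$ and $R_2-\omega$ in place of $\Gamma$ and $R_2$. Then $F_q^\omega(R_2)\to F_q(R_2)$ as $\omega\downarrow0$.*
3. *If $R_2<H_\Gamma$ and $R_1<F(R_2)$, there is a $P_{UY}$ with finite $\mathcal U$ and $P_Y\in\Gamma$ such that*
$$I(U;Z)+H(Y|U)>R_2,\qquad\min_{q\in[q_X]}I_q(X;Z|U)>R_1.$$

*Proof.* For a distribution $\pi$ on $\mathcal Y$, let $e(\pi)$ be $H(Y|Z)$ under the inputs $q,\pi$, and let $d_x(\pi)=H(W(q,\pi))-H(W(x,\pi))$. Average the vector $(\pi,e(\pi),(d_x(\pi))_x)$ over $\pi=P_{Y|U=u}$. The result is $(P_Y,H(Y|U,Z),(\bar d_x)_x)$, and $I_q(X;Z|U)=\sum_xq(x)\bar d_x$.

These averages form the convex hull of a compact set in finite dimension, which is compact. By (4), the left side of the entropy constraint is a continuous concave function on this hull. The feasible set is therefore compact and convex. It is nonempty, since it contains the point given by a constant $U$ and an entropy maximizer in $\Gamma$. It is also the same for all $q\in[q_X]$.

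Compactness gives the attainment of the extrema and claim 2. The support lemma [12], applied to $e$, $\sum_xq(x)d_x$ and $|\mathcal Y|-1$ coordinates of $\pi$, gives the cardinality bound.

For claim 3, the objective is bilinear, so the minimax theorem allows us to exchange the minimum and the maximum. Mix a maximizer with a small amount of the feasible point just described, whose constraint value is $H_\Gamma>R_2$. ∎

## IV. Proof of the Direct Theorem

We first construct the codebook. We then bound its error against an arbitrary partner by a tail probability that involves only the i.i.d. input. Finally, we bound that probability uniformly over all partners. Throughout this section, we replace $\mathcal X$ by the support of $q$.

Fix an integer $b>4\log|\mathcal X|/\delta$. Divide $\{1,\dots,n\}$ into consecutive blocks $\mathcal I_1,\dots,\mathcal I_b$ of length at most $\lceil n/b\rceil$. Set

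$$M=\lfloor e^{n(R_1-\delta/4)}\rfloor,\quad T=\lfloor e^{n\delta/(4b)}\rfloor,\quad K=\lceil e^{n\delta/4}\rceil,\quad\epsilon=T^{-1/3}.$$

For $j\le b$, $m\le M$ and $t\le T$, draw independent words $x_j(m,t)\sim q^{\mathcal I_j}$. The codebook consists of the concatenations

$$\big(x_1(m,t_1),\dots,x_b(m,t_b)\big),$$

so it has $MT^b\le e^{nR_1}$ entries. Let $P_{j,m}$ be the distribution of $x_j(m,t)$ for uniform $t$. Given $m$, the blocks of a uniformly chosen codeword are independent with distributions $P_{j,m}$.

We call the codebook *good* if, for every $j$ and every set $\mathcal R$ of $K$ indices $m$,

$$\Big\|\frac1K\sum_{m\in\mathcal R}P_{j,m}-q^{\mathcal I_j}\Big\|\le\epsilon.\tag{5}$$

This says that each table is a seeded extractor for $q^{\mathcal I_j}$.

For large $n$ we have $|\mathcal X|^{|\mathcal I_j|}\le K$. Apply Hoeffding's inequality and the union bound over $j$, $\mathcal R$ and all subsets of $\mathcal X^{\mathcal I_j}$. The probability that the codebook is not good is then, for large $n$, at most

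$$b\,2^KM^Ke^{-2KT\epsilon^2}\le be^{-K}\le\exp(-\exp(n\delta/5)).\tag{6}$$

Now fix any distribution $S$ on $\mathcal Y^n$. Let $Q$ be the joint distribution of $(X^n,Y^n,Z^n)$ under the inputs $q^n$ and $S$. We regard the channel as a process that replaces the letters of $Y^n$ by outputs, one at a time. Its state after $i$ steps is

$$A_i=(Z^i,Y_{i+1}^n),$$

so $A_0=Y^n$ and $A_n=Z^n$. Define

$$\iota_i(x,a):=\log\frac{Q(A_i=a\,|\,X_i=x)}{Q(A_i=a)}.$$

Let $\Lambda_j$ be the least nonnegative integer that is at least $\sum_{i\in\mathcal I_j}\iota_i(X_i,A_i)$.

**Lemma 4** (Bound for a fixed partner). *For every good codebook, every $S$ and every integer $\tau\ge0$,*

$$\|W^n(\mathcal C_1,S)-W^n(q^n,S)\|\le Q\Big(\sum_j\Lambda_j>\tau\Big)+b(\tau+1)^b\Big(\epsilon+\frac{Ke^\tau}M\Big).$$

*Proof.* For a fixed input $x^n$, the states form a Markov chain. Its $i$th transition kernel $\theta_i(a'|a,x_i)$ replaces $y_i$ by a sample from $W(\cdot|x_i,y_i)$. Since $q$ has full support, the chain only visits states of positive $Q$-probability.

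Under $Q$, the letter $X_i$ is independent of $A_{i-1}$. Hence, for every $x$ and $a'$,

$$\sum_aQ(A_{i-1}=a)\,\theta_i(a'|a,x)\,e^{-\iota_i(x,a')}\le Q(A_i=a'),\tag{7}$$

where transitions of probability zero are omitted.

Fix nonnegative integers $\lambda_1,\dots,\lambda_b$ with sum at most $\tau$. For $x\in\mathcal X^{\mathcal I_j}$, let $\Phi_j^x(a,a')$ be the probability that the chain, entering block $j$ in state $a$ with input $x$, leaves it in state $a'$ and has $\Lambda_j=\lambda_j$. Let $\mu_j$ be the $Q$-distribution of the state after block $j$, with $\mu_0=S$.

Iterate (7) through block $j$. Every path counted by $\Phi_j^x$ has $\prod_{i\in\mathcal I_j}e^{-\iota_i}\ge e^{-\lambda_j}$, so we obtain the componentwise inequality

$$\mu_{j-1}\Phi_j^x\le e^{\lambda_j}\mu_j\qquad\text{for every }x.\tag{8}$$

Write $\Phi_{j,m}$ and $\bar\Phi_j$ for the averages of $\Phi_j^x$ under $P_{j,m}$ and $q^{\mathcal I_j}$, respectively. Let $D\subseteq\mathcal Z^n$, and consider the event that $Z^n\in D$ and $\Lambda_j=\lambda_j$ for all $j$. Its probability under $Q$ minus its probability under the codebook is

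$$\mu_0\bar\Phi_1\cdots\bar\Phi_b1_D-\frac1M\sum_m\mu_0\Phi_{1,m}\cdots\Phi_{b,m}1_D.$$

Replacing one factor at a time writes this as a sum of $b$ terms. The $j$th term is

$$\frac1M\sum_m\sum_a\nu_m(a)\big[\mathbb E_{q^{\mathcal I_j}}\phi_a-\mathbb E_{P_{j,m}}\phi_a\big],\tag{9}$$

where

$$\nu_m=\mu_0\Phi_{1,m}\cdots\Phi_{j-1,m},\qquad\phi_a(x)=(\Phi_j^x\bar\Phi_{j+1}\cdots\bar\Phi_b1_D)(a).$$

Each $\nu_m$ has mass at most $1$, and (8) gives $\nu_m\le e^\tau\mu_{j-1}$. The function $\phi_a$ takes values in $[0,1]$ and does not depend on $m$. By (5), for each $a$, fewer than $K$ indices $m$ make the bracket in (9) exceed $\epsilon$. These pairs $(a,m)$ contribute at most $Ke^\tau/M$ to (9), and all other pairs contribute at most $\epsilon$.

Sum over the at most $(\tau+1)^b$ choices of $(\lambda_j)$. The event $\sum_j\Lambda_j>\tau$ adds at most its $Q$-probability to the difference. Maximizing over $D$ proves the lemma. ∎

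Inequality (8) holds for every input word. This is what allows $S$ to depend on the codebook.

**Lemma 5** (Uniform tail bound). *If $R>F_q(R_2)$, there is an $\eta>0$ such that, for every $n$, every $(R_2-\eta,\eta)$-partner and every $\mathcal I\subseteq\{1,\dots,n\}$,*

$$Q\Big(\sum_{i\in\mathcal I}\iota_i(X_i,A_i)>nR\Big)\le e^{-\eta n}.$$

*Proof.* Suppose that the bound fails for some $\eta$, and let $P$ be $Q$ conditioned on the event in question. Then $D(P\|Q)\le\eta n$. Let $J$ be an independent uniform time index, and put

$$U=(J,Z^{J-1},Y_{J+1}^n),\qquad(X,Y,Z)=(X_J,Y_J,Z_J).$$

Define $P'(u,y,x,z)=P(u,y)q(x)W(z|x,y)$.

Apply the chain rule to $D(P\|Q)$, revealing first $Y^n$ and then the pairs $(X_i,Z_i)$ in order. By convexity, reducing the conditioning in the $i$th term to $(Z^{i-1},Y_i^n)$ does not increase it. Together with Pinsker's inequality, this gives

$$D(P_{UYXZ}\|P')\le\eta,\qquad\|P_{UYXZ}-P'\|\le\sqrt{\eta/2}.\tag{10}$$

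Next, Bayes' rule and the nonnegativity of divergence yield

$$\mathbb E_P\,\iota_i=\mathbb E_P\log\frac{Q(X_i|A_i)}{q(X_i)}\le\mathbb E_P\log\frac{P(X_i|A_i)}{q(X_i)}.$$

The right side is nonnegative, so we may extend the sum from $\mathcal I$ to all indices. We obtain

$$R<\mathbb E_P\log\frac1{q(X)}-H_P(X|U,Z).\tag{11}$$

Evaluated under $P'$ instead, the right side of (11) equals $I_q(X;Z|U)$.

For the entropy constraint, note that $P(y^n)\le e^{\eta n}S(y^n)$. Therefore

$$n(R_2-2\eta)\le H_P(Y^n)=H_P(Z^n)-H_P(Z^n|Y^n)+H_P(Y^n|Z^n).$$

We have $H_P(Z^n)\le nH_P(Z)$ and

$$H_P(Y^n|Z^n)=\sum_iH_P(Y_i|Y_{i+1}^n,Z^n)\le nH_P(Y|U,Z).$$

With $\bar W(\cdot|y)=W(q,y)$, the conditional divergence of $P_{Z^n|Y^n}$ from $\bar W^n$ is at most $\eta n$. Hence

$$H_P(Z^n|Y^n)\ge-\mathbb E_P\log\bar W^n(Z^n|Y^n)-\eta n\ge nH_P(Z|Y)-\eta n.$$

Combining these estimates gives

$$R_2-3\eta\le I_P(Y;Z)+H_P(Y|U,Z).\tag{12}$$

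Finally, $P_Y$ is an average of types in the convex set $\Gamma_\eta$, so $P_Y\in\Gamma_\eta$.

By (10) and Lemma 1, inequalities (11) and (12) hold under $P'$ up to errors that vanish with $\eta$ and depend only on $\eta$, $q$ and the channel alphabets. In view of (4), this means that $R\le F_q^\omega(R_2)+\omega$ for some $\omega=\omega(\eta)\to0$. For small $\eta$, this contradicts claim 2 of Lemma 3. ∎

*Proof of Theorem 2.* The first claim is (6). For the second, let $\tau=\lfloor n(R_1-3\delta/4)\rfloor$, so that $Ke^\tau/M\le4e^{-n\delta/4}$. The second term in Lemma 4 is then exponentially small. Moreover,

$$\sum_j\Lambda_j\le b+\max_{\mathcal I}\sum_{i\in\mathcal I}\iota_i(X_i,A_i),$$

where $\mathcal I$ ranges over the $2^b$ unions of blocks. Lemma 5 with $R=R_1-\delta$ therefore bounds the first term by $2^be^{-\eta n}$ for large $n$. ∎

For $q\in[q_X]$ we have $W^n(q^n,S)=W^n(q_X^n,S)$ for all $S$. Applying Theorem 2 to a minimizing $q$ proves the direct part of Theorem 1.

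*Remark 1.* The proof uses the block structure of the codebook. It does not decide whether codebooks with independently drawn words, as in [1], also attain $F(R_2)$ on every channel.

## V. Converse Theorem

**Theorem 4.** *Let $0\le R_2<H_\Gamma$ and $R_1<F(R_2)$, and let $\mathcal C_{1,n}$ be codebooks of rate at most $R_1$. Then there is an admissible sequence of codebooks $\mathcal C_{2,n}$, consisting for large $n$ of between $e^{nR_2}$ and $2\lceil e^{nR_2}\rceil$ distinct words, such that*

$$\|W^n(\mathcal C_{1,n},\mathcal C_{2,n})-W^n(q_X^n,\mathcal C_{2,n})\|\to1.$$

The partner is a superposition code with a few pilot symbols. The pilots expose the words of $\mathcal C_{1,n}$ whose type is far from $[q_X]$. The other words are too few to cover the typical outputs.

*Proof.* Take $P_{UY}$ from claim 3 of Lemma 3, and define

$$V(\cdot|x,u)=W(x,P_{Y|U=u}),\qquad H_x=\sum_uP_U(u)H(V(\cdot|x,u)),\qquad H^*=\max_{q\in[q_X]}\sum_xq(x)H_x.$$

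Then $\min_{q\in[q_X]}I_q(X;Z|U)=H(Z|U)-H^*$. Choose $\delta>0$ such that

$$R_2+3\delta<I(U;Z)+H(Y|U),\qquad R_1+H^*+5\delta<H(Z|U).\tag{13}$$

By compactness, there is a $\kappa>0$ such that, for every distribution $t$ on $\mathcal X$,

$$\max_{y,z}|W(t,y)(z)-W(q_X,y)(z)|\le2\kappa\quad\Longrightarrow\quad\sum_xt(x)H_x\le H^*+\delta.\tag{14}$$

*Step 1: A random partner.* Draw a uniform set $\mathcal J$ of $n_0=\lceil\sqrt n\rceil$ positions and independent uniform pilot letters $w_i\in\mathcal Y$ for $i\in\mathcal J$. A prime denotes restriction to the other $n'=n-n_0$ positions. Draw $N=\lceil e^{n(I(U;Z)+\delta)}\rceil$ independent words $u(1),\dots,u(N)$ from $P_U^{n'}$. Let $\xi$ denote all these choices.

The distribution $S_\xi$ sends the pilots on $\mathcal J$. On the other positions, it picks a uniform $k$ and passes $u(k)$ through $P_{Y|U}$. In Steps 1 and 2, probabilities include the choice of $\xi$. In particular, given $\mathcal J$, the pairs $(u_i(k),Y_i)$ outside $\mathcal J$ are i.i.d. according to $P_{UY}$.

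We have

$$S_\xi(Y^n)=\frac1NP_{Y|U}^{n'}(Y'|u(k))+\frac1N\sum_{l\ne k}P_{Y|U}^{n'}(Y'|u(l)).$$

By the law of large numbers, the first term is at most $e^{-n(I(U;Z)+H(Y|U))}$ with high probability. Given $k$ and $Y'$, the second term has mean at most $P_Y^{n'}(Y')$. By Markov's inequality and the law of large numbers, it is at most $e^{-n(H(Y)-2\delta)}$ with high probability. Using (4), (13) and Chebyshev's inequality, we conclude that with high probability

$$S_\xi(Y^n)\le2e^{-n(R_2+\delta)}\quad\text{and the type of }Y^n\text{ is within }n^{-1/4}\text{ of }P_Y.\tag{15}$$

Let $Q'_\xi$ be the distribution of $Z'$ under the inputs $q_X^n$ and $S_\xi$. Lemma 2, for the channel $P_{Z|U}^{n'}$ with $\rho=P_Z^{n'}$ and $\tau=n(I(U;Z)+\delta/2)$, gives

$$\mathbb E\|Q'_\xi-P_Z^{n'}\|\to0.\tag{16}$$

*Step 2: A test.* Let $\mathcal B_\xi$ be the set of all $z'$ such that $V^{n'}(z'|x',u(l))\ge e^{-n(H^*+2\delta)}$ for some codeword $x^n$ and some $l$. By (13),

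$$|\mathcal B_\xi|\le e^{nR_1}Ne^{n(H^*+2\delta)}\le2e^{n(H(Z)-2\delta)}.$$

Thus $P_Z^{n'}(\mathcal B_\xi)\to0$ uniformly in $\xi$. Define

$$\hat p(y,z)=\frac{|\mathcal Y|}{n_0}\,\big|\{i\in\mathcal J:\ w_i=y,\ z_i=z\}\big|.$$

Let $D_\xi$ be the set of outputs with $z'\notin\mathcal B_\xi$ and $|\hat p(y,z)-W(q_X,y)(z)|\le\kappa$ for all $y,z$. Under the input $q_X^n$, (16) and the law of large numbers show that $Z^n\in D_\xi$ with high probability.

Now suppose that a fixed codeword $x^n$ of type $t$ is sent. Then $\hat p(y,z)$ has mean $W(t,y)(z)$. Its variance is at most $|\mathcal Y|^2/n_0$, because sampling positions without replacement gives nonpositive covariances. If the premise of (14) fails, the pilot condition therefore fails with high probability.

If the premise holds, consider the variables $-\log V(Z_i|x_i,u_i(k))$ for $i\notin\mathcal J$. Given $\mathcal J$, they are independent and uniformly bounded, with means $H_{x_i}\ge0$. By (14), these means sum to at most $n(H^*+\delta)$. Chebyshev's inequality shows that $Z'\in\mathcal B_\xi$ with high probability.

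Both estimates are uniform in the codeword. Hence, under $\mathcal C_{1,n}$, we have $Z^n\notin D_\xi$ with high probability.

*Step 3: A partner codebook.* For each $n$, fix $\xi$ so that the probability of violating (15) and the two error probabilities of the test all tend to zero. Let $S$ be $S_\xi$ conditioned on (15). Both error probabilities still vanish, and $\max S\le4e^{-n(R_2+\delta)}$ for large $n$.

Draw $L=2\lceil e^{nR_2}\rceil$ independent words from $S$. The expected fraction of draws that repeat an earlier draw is at most $L\max S\to0$. The expected error probabilities under the empirical distribution equal those under $S$. We can therefore fix draws for which all three quantities vanish.

Deleting the repetitions changes the empirical distribution by $o(1)$ in variational distance and leaves at least $e^{nR_2}$ words. The resulting codebooks are admissible by (15), and the sets $D_\xi$ show that the distance tends to $1$. ∎

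This completes the proof of Theorem 1.

*Proof of Corollary 1.* The uniqueness assumption gives $[q_X]=\{q_X\}$. Since $X$ and $U$ are independent, $I(X;Z|U)=I(X;Z)+I(U;X|Z)$. Together with (4), this proves the identity (3). Achievability follows from Theorem 1 and the triangle inequality.

For the converse, we modify the preceding proof so that the partner is valid. Omit the pilots, and replace the pilot condition by the condition that the type of $z^n$ is within $\kappa$ of $q_Z$. Replace the premise of (14) by $\|W(t,q_Y)-q_Z\|\le2\kappa$. For small $\kappa$, the implication remains true by uniqueness and compactness. For a codeword of type $t$, the output type concentrates at $W(t,q_Y)$, so Step 2 still applies.

In Step 3, choose $\xi$ so that the distance in (16) vanishes as well. Then $\|W^n(q_X^n,S)-q_Z^n\|\to0$. The words in the support of $S$ use only letters in the support of $q_Y$, and their types tend uniformly to $q_Y$. Apply Lemma 2 to the $L$ draws, with the channel $y^n\mapsto W^n(q_X^n,y^n)$, $\rho=q_Z^n$ and $\tau=n(I(Y;Z)+R_2)/2$. The first term vanishes by Chebyshev's inequality, and the second because $R_2>I(Y;Z)$. The draws can therefore be chosen to give a valid sequence.

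It remains to compare (3) with (1). Put $\Delta=H(Y)-R_2$ and $\lambda=\Delta/H(Y|Z)\in(0,1)$. The rate from (1) equals

$$I(X;Z)+\max\{0,\Delta-H(Y|X,Z)\}.$$

Given $Z$, the variables $U-Y-X$ form a Markov chain. Hence the maximum in (3) is at most $\min\{I(X;Y|Z),\Delta\}$. Letting $U$ equal $Y$ with probability $\lambda$ and an erasure otherwise shows that the maximum is at least

$$\lambda I(X;Y|Z)=\Delta-\lambda H(Y|X,Z).$$

If $I(X;Y|Z)=0$ or $H(Y|X,Z)=0$, both bounds equal $\max\{0,\Delta-H(Y|X,Z)\}$. Otherwise the lower bound is strictly larger. ∎

## VI. Universal Resolvability and Secrecy

We first give the operational meaning of universality in terms of attacks. We then prove Theorem 3 and evaluate it in two examples. In this section, $\Gamma$ is unconstrained.

### A. Operational Meaning

The following lemma uses a random reduction from functions to predicates, an idea that appears in [9].

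**Lemma 6.** *Let $P$ be a distribution on $\mathcal X^n$ and $\epsilon>0$. Suppose that*

$$\|W^n(\mathcal C_1,S)-W^n(P,S)\|\le\epsilon\quad\text{whenever }\max S\le e^{-nR_2}/\epsilon.\tag{17}$$

*Let a message $\mathsf M$ be encoded, possibly stochastically, into a word $Y^n$ whose distribution is bounded by $e^{-nR_2}$. For every partition $\Pi$ of the message set and every $f:\mathcal Z^n\to\Pi$, the probabilities of $\{\mathsf M\in f(Z^n)\}$ under the jammers $\mathcal C_1$ and $P$ differ by at most $4\epsilon$.*

*Proof.* The two probabilities of any event $\{\mathsf M\in E,\ Z^n\in D\}$ differ by at most $\epsilon$. This is immediate if $\mathbb P(\mathsf M\in E)<\epsilon$. Otherwise, apply (17) to the distribution of $Y^n$ given $\mathsf M\in E$.

Assign independent uniform signs $\sigma(g)$ to the cells of $\Pi$, and let $g(\mathsf M)$ be the cell containing $\mathsf M$. Then

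$$1\{\mathsf M\in f(Z^n)\}=\mathbb E_\sigma\big[\sigma(g(\mathsf M))\,\sigma(f(Z^n))\big].$$

For fixed $\sigma$, the product is a signed sum of the indicators of four events of the above form. ∎

By Theorem 2, condition (17) holds with $P=q_X^n$ and exponentially small $\epsilon$ at every rate above $F(R_2)$. Thus, even when the i.i.d. jammer leaks information, replacing it by the codebook has an exponentially small effect on every attack.

### B. The Jamming Rate for Entropic Security

*Proof of Theorem 3, direct part.* Assume that the polytope $\mathcal H$ is nonempty, with vertices $q_1,\dots,q_k$. Since $I_q(X;Z|U)$ is concave in $q$, its minimum over $\mathcal H$ is attained at a vertex. As in Lemma 3, the vectors $(H(Y|U),(I_{q_v}(X;Z|U))_v)$ form a compact convex set. The minimax theorem therefore gives a distribution $\alpha$ such that

$$\sum_v\alpha_vI_{q_v}(X;Z|U)\le G(R_2)\quad\text{whenever }H(Y|U)\ge R_2.\tag{18}$$

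Regard $W^\ell$ as a single channel, with input distribution $\bar q=\sum_v\alpha_vq_v^\ell$. This distribution is hiding. At rate $\ell R_2$, the constraint in (2) therefore becomes $H(Y^\ell|U)\ge\ell R_2$.

Take any $P_{UY^\ell}$ satisfying this constraint. Let $J$ be independent and uniform on $\{1,\dots,\ell\}$, and put $U'=(J,U,Y^{J-1})$. Then $H(Y_J|U')\ge R_2$. Under the input $q_v^\ell$, the output is i.i.d. and independent of $(U,Y^\ell)$, so

$$H(Z^\ell|U)=\sum_iH(Z_i|U,Y^{i-1}).$$

Memorylessness also gives

$$H(Z^\ell|U,X^\ell)\ge\sum_iH(Z_i|U,X^\ell,Z^{i-1},Y^{i-1})=\sum_iH(Z_i|U,X_i,Y^{i-1}).$$

Hence $I_{q_v^\ell}(X^\ell;Z^\ell|U)\le\ell I_{q_v}(X_J;Z_J|U')$. The distribution of $(U',Y_J)$ does not depend on $v$, and revealing $v$ costs at most $\log k$. By (18), the function (2) for $W^\ell$ satisfies

$$F_{\bar q}(\ell R_2)\le\log k+\ell G(R_2).$$

Given $R_1>R_1'>G(R_2)$, choose $\ell$ so that the right side is less than $\ell R_1'$. Apply Theorem 2 to $W^\ell$ with rate $\ell R_1'$ and block length $\lceil n/\ell\rceil$, and truncate the codewords to $n$ letters. For large $n$, the resulting codebook has rate at most $R_1$.

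Any partner of length $n$ can be padded with fixed letters, and discarding the extra outputs does not increase the variational distance. The slack $\eta$ in Theorem 2 therefore gives (17) with exponentially small $\epsilon$, where $P$ is the truncation of $\bar q^{\lceil n/\ell\rceil}$. Under $P$, the output is independent of the message, so no attack does better than guessing. Lemma 6 yields $\mathrm{Adv}\le4\epsilon$. ∎

*Proof of Theorem 3, converse part.* Suppose that codebooks of rate at most $R_1$ have advantages $a_n\to0$. Let $p_n$ be the output distribution when $Y^n$ is uniform on $\mathcal Y^n$, and put $N=\lceil e^{nR_2}\rceil$. For large $n$, we have $2N\le|\mathcal Y|^n$.

Let $S$ be uniform on a set of $N$ words, and let $S'$ be uniform on its complement. The message distribution $(S+S')/2$ is allowed. For the partition into these two sets, the best attack has advantage $\frac12\|W^n(\mathcal C_{1,n},S)-W^n(\mathcal C_{1,n},S')\|$. Since the uniform distribution is a mixture of $S$ and $S'$,

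$$\|W^n(\mathcal C_{1,n},S)-p_n\|\le2a_n.\tag{19}$$

Every distribution bounded by $1/N$ is a mixture of uniform distributions on $N$ words. Thus (19) holds for all such distributions.

Fix $P_{UY}$ with $H(Y|U)>R_2$. Assume for now that, for each $y$, some $u$ of positive probability has $P_{Y|U}(y|u)=1$. Let $(U^n,Y^n)$ be i.i.d. according to $P_{UY}$. By the law of large numbers, the conditional distribution of $Y^n$ given $U^n$ is, with high probability, within $o(1)$ of a distribution bounded by $1/N$. Hence (19) gives $\|P_{U^nZ^n}-P_{U^n}\times p_n\|\to0$, and Lemma 1 yields $I(U^n;Z^n)=o(n)$.

Put $V_i=(U^{i-1},U_{i+1}^n,Z^{i-1})$. The chain rule gives

$$nR_1\ge I(X^n;Z^n|U^n)\ge\sum_iI(X_i;Z_i|U_i,V_i),\qquad I(U^n;Z^n)\ge\sum_iI(U_i;Z_i|V_i).$$

The pair $(U_i,Y_i)$ is independent of $(V_i,X_i)$. Given $V_i$, the single-letter distribution is therefore $P_{UY}\,q\,W$ with $q=P_{X_i|V_i}$. Let $\nu_n$ be the law of this random distribution $q$ when $i$ is uniform. Then

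$$\int I_q(X;Z|U)\,d\nu_n(q)\le R_1,\qquad\int I_q(U;Z)\,d\nu_n(q)\to0.$$

Take a weakly convergent subsequence. Both integrands are continuous, so the limit is concentrated on those $q$ with $I_q(U;Z)=0$. By our assumption on $U$, these are exactly the hiding distributions. It follows that $\mathcal H$ is nonempty and

$$R_1\ge\min_{q\in\mathcal H}I_q(X;Z|U).$$

Finally, take any $P_{UY}$ with $H(Y|U)\ge R_2$. Using new values of $U$, mix in weight $\beta$ of a uniform $Y$ with constant $U$, and weight $\beta^2$ of a uniform $Y$ with $U=Y$. For small $\beta>0$, the mixture meets both assumptions above, because $R_2<\log|\mathcal Y|$. Letting $\beta\to0$ gives $R_1\ge G(R_2)$. ∎

### C. Examples

Here rates and entropies are in bits.

**Example 1** (Noisy one-time pad). Let $Z=X\oplus Y\oplus N$, where $N$ is independent Bernoulli noise with parameter $p<1/2$, and let $q_X$ be uniform. Then $[q_X]=\mathcal H=\{q_X\}$ and $I(X;Z|U)=1-H(Y\oplus N|U)$.

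Mrs. Gerber's lemma [19] states that $H(Y\oplus N|U)\ge h(p*h^{-1}(H(Y|U)))$, where $a*b=a(1-b)+b(1-a)$ and $h^{-1}$ takes values in $[0,1/2]$. Equality holds for constant $U$. Thus, for $0\le R_2<1$,

$$F(R_2)=G(R_2)=1-h\big(p*h^{-1}(R_2)\big).$$

For $p=0$, this is the key rate $1-R_2$ of [8], [9]. By (1), a jointly chosen pair with $R_2>0$ approximates the uniform output as soon as $R_1>\max\{0,1-h(p)-R_2\}$. If $h(p)=R_2=1/2$, any positive rate therefore suffices for a jointly chosen pair, whereas a universal codebook needs about $0.29$ bits per channel use.

**Example 2** (Imitating an i.i.d. jammer can be wasteful). Let $Y=(Y^{(1)},Y^{(2)})$ consist of two bits, let $X=(v,s)\in\{1,2\}\times\{0,1\}$, and let $Z=(v,Y^{(v)}\oplus s)$. The hiding distributions are those for which $s$ is uniform given $v$. If $v=1$ has probability $\alpha$, then

$$I_q(X;Z|U)=h(\alpha)+1-\alpha H(Y^{(1)}|U)-(1-\alpha)H(Y^{(2)}|U).$$

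The minimum over $\alpha$ is $1-\max_vH(Y^{(v)}|U)$. Under the constraint $H(Y|U)\ge R_2$, this maximum of two entropies is at least $R_2/2$, with equality for constant $U$ and independent bits of entropy $R_2/2$. Hence $G(R_2)=1-R_2/2$, and in particular $G(1)=1/2$.

On the other hand, every hiding $q$ has $[q]=\{q\}$. A partner can keep the more frequently selected bit constant and make the other bit uniform, which gives

$$F_q(1)\ge h(\alpha)+1-\min\{\alpha,1-\alpha\}\ge1.$$

At $R_2=1$, imitating any hiding i.i.d. jammer thus takes at least twice the randomness that entropic security requires.

## References

[1] M. Frey, I. Bjelaković and S. Stańczak, "The MAC resolvability region, semantic security and its operational implications," arXiv:1710.02342, 2017.

[2] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

[3] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

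[4] Y. Steinberg, "Resolvability theory for the multiple-access channel," *IEEE Trans. Inf. Theory*, 1998.

[5] R. Sultana and R. A. Chou, "Multiple access channel resolvability codes from source resolvability codes," arXiv:2103.10430, 2021.

[6] M. R. Bloch and J. Kliewer, "On secure communication with constrained randomization," arXiv:1202.5529, 2012.

[7] Z. Goldfeld, P. Cuff and H. H. Permuter, "Arbitrarily varying wiretap channels with type constrained states," arXiv:1601.03660, 2016.

[8] A. Russell and H. Wang, "How to fool an unbounded adversary with a short key," *EUROCRYPT*, 2002.

[9] Y. Dodis and A. Smith, "Entropic security and the encryption of high entropy messages," *Theory of Cryptography Conference*, 2005.

[10] N. Nisan and D. Zuckerman, "Randomness is linear in space," *J. Comput. Syst. Sci.*, 1996.

[11] R. Raz and O. Reingold, "On recycling the randomness of states in space bounded computation," *STOC*, 1999.

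[12] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011, Ch. 15.

[13] N. Liu and A. Goldsmith, "Capacity regions and bounds for a class of Z-interference channels," arXiv:0808.0876, 2008.

[14] W. Gu and M. Effros, "A strong converse for a collection of network source coding problems," *ISIT*, 2009.

[15] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[16] R. Ahlswede, "General theory of information transfer: Updated," *Discrete Appl. Math.*, 2008.

[17] A. Winter, "Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, 2016.

[18] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, 2006.

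[19] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, 1973.
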